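# A Short Proof that Constant Amplitude Signals are Least Favorable for AMP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing (CS) recovers a sparse signal from few linear measurements, and approximate message passing (AMP) is an inexpensive algorithm for this task. Its speed depends on the distribution of the non-zero coefficients. Maleki and Baraniuk showed that, at fixed sparsity and energy, the constant amplitude distribution gives the slowest convergence. Their argument applies state evolution and then relies on two analytic properties of the soft thresholding risk: concavity in the squared signal and monotonicity in the noise level. In this paper we replace both by one identity, which is read off from the density of the error without any differentiation. The theorem then reduces to the fact that the mean of a minimum is at most the minimum of the means. The same identity settles the case of equality and the dependence on the sparsity level.**

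## I. AMP for sparse recovery

### A. The measurement model

Let $y=Ax_o+w$, where $A\in\mathbb R^{n\times N}$, $x_o$ and $w$ are independent and $n/N\to\delta>0$. The matrix is drawn from an ensemble $D_A$ with iid entries of mean $0$ and variance $1/n$. The entries of $w$ are iid $N(0,\nu)$ with $\nu\ge0$. The entries of $x_o$ are iid copies of

$$X\sim(1-\epsilon)\delta_0+\epsilon G,\qquad 0<\epsilon\le1 .$$

We write $Y$ for a variable with law $G$, and $Z$ for an independent standard normal variable with density $\phi$.

### B. The algorithm

Let $\eta(v;\theta)=\operatorname{sign}(v)(|v|-\theta)_+$. Given a parameter $\tau\ge0$, AMP [2] starts from $x^0=0$, $z^0=y$ and computes

$$x^{t+1}=\eta(x^t+A^*z^t;\tau\hat\sigma^t),\qquad z^{t+1}=y-Ax^{t+1}+\frac{|I^{t+1}|}{n}z^t .$$

Here $I^t$ is the support of $x^t$, and $\hat\sigma^t$ estimates the noise level in $x^t+A^*z^t$. For large $N$ the algorithm is governed by the scalar risk

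$$r(x,\sigma)=\mathbb E\big(\eta(x+\sigma Z;\tau\sigma)-x\big)^2 .$$

## II. The concavity approach and related work

Maleki and Baraniuk [1] use the same $\tau$ on two problem instances and compare the errors by induction. We keep this plan. Their induction step passes through an auxiliary error sequence and uses Jensen's inequality with two facts, which are stated there without proof:

1. $r(x,\sigma)$ is concave in $x^2$;
2. $r(x,\sigma)$ is non-decreasing in $\sigma$.

These facts carry the difficulty. The standard route to the first is to differentiate the risk, obtaining $\partial_x r(x,1)=2x\,\mathbb P(|x+Z|\le\tau)$ [3], [4], and then to show that this probability decreases in $|x|$. The second needs a further differentiation [2], or a scaling argument based on the first. Related comparisons appear for complex signals in [5] and for shrunken soft thresholding in [6].

Our proof takes neither fact as an input. It uses the law of the soft thresholding error, which is well known (see Pötscher and Leeb [7, Sec. 5.1]), to write $r$ exactly as a mixture of truncated squares. Truncated squares are classical as *bounds* on this risk; see Donoho and Johnstone [8] and Jiang and Zhang [9, Lemma 1]. The exact identity could also be recovered by integrating the derivative formula above. Our contribution is to obtain it directly and to observe that it performs the whole induction step at once.

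## III. Main contributions

We use the definitions of [1]. A problem instance is $\Theta=(D_A,G,\epsilon;\delta,\nu)$, and its mean-time-to-converge is

$$t_{\Theta,\tau}(\alpha)=\inf\Big\{t_0:\ \lim_{N\to\infty}\frac{\mathbb E\|x^t-x_o\|_2^2}{\mathbb E\|x_o\|_2^2}\le\alpha\ \text{ for all }t>t_0\Big\},$$

with $\inf\emptyset=\infty$. As in [1], the limit is evaluated by state evolution, which we recall in Section IV-A.

**Definition III.1.** *$\Theta$ is less favorable than $\Theta'$ if for each $\tau$ there is a $\tau'$ such that $t_{\Theta,\tau}(\alpha)\ge t_{\Theta',\tau'}(\alpha)$ for all $\alpha>0$.*

The following is Theorem III.4 of [1].

**Theorem III.2.** *Fix $D_A,\epsilon,\delta,\nu$. For AMP, the instance with $\bar G=\frac12\delta_1+\frac12\delta_{-1}$ is less favorable than the instance with any $G$ satisfying $\mathbb EY^2=1$. More precisely, for every $\tau$ and $t$, the limiting mean square error at iteration $t$ is at least as large under $\bar G$ as under $G$.*

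Section IV-B contains the complete proof. The law $G$ need not have a density, be symmetric, or have higher moments. Two further statements follow from the same formula and are proved in Section IV-C.

**Proposition III.3.** *If $\tau>0$ and $G$ is not concentrated on $\{-1,1\}$, the inequality between the errors in Theorem III.2 is strict for every $t\ge1$.*

**Proposition III.4.** *Fix $D_A,\delta,\nu$ and $G$ with $\mathbb EY^2=1$. Let the non-zero coefficients be distributed as $Y/\sqrt\epsilon$, so that the signal energy does not depend on $\epsilon$. Then increasing $\epsilon$ gives a less favorable instance.*

The last statement is the equal-energy form of [1, Theorem III.6], for general $G$.

## IV. Proofs of the main results

### A. State evolution

State evolution [2] asserts that

$$\lim_{N\to\infty}\frac1N\,\mathbb E\|x^t-x_o\|_2^2=m_t, \tag{1}$$

where

$$m_0=\mathbb EX^2,\qquad \sigma_t^2=\nu+\frac{m_t}{\delta},\qquad m_{t+1}=\mathbb E\,r(X,\sigma_t). \tag{2}$$

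This is our only outside input, and it is also the starting point of [1]. It describes one instance at a time and makes no comparison between distributions.

For Gaussian matrices, (1) follows from a theorem of Bayati and Montanari [10], stated in Section IV-D. Its extension to other ensembles is the matrix universality hypothesis of [1], which we adopt in the same way; see [11]–[13] for rigorous universality results. The ensemble enters the proof only through (1).

### B. Coefficient distribution

For $u>0$ put

$$h(u)=2\phi(u+\tau),\qquad k(u)=\phi(u-\tau)-\phi(u+\tau),$$

and let $c=\int_0^\infty u^2h(u)\,du>0$. Since $|u-\tau|\le u+\tau$, we have $k\ge0$.

**Lemma IV.1.** *For all $x\in\mathbb R$ and $\sigma\ge0$,*

$$r(x,\sigma)=c\,\sigma^2+\int_0^\infty\min(x^2,\sigma^2u^2)\,k(u)\,du. \tag{3}$$

*Proof:* Both sides vanish at $\sigma=0$. Otherwise, by scaling and symmetry, take $\sigma=1$ and $x\ge0$. The error $e=\eta(x+Z;\tau)-x$ is

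$$e=\begin{cases}Z-\tau&\text{if } Z-\tau>-x,\\ Z+\tau&\text{if } Z+\tau<-x,\\ -x&\text{otherwise.}\end{cases}$$

Add the densities of $e$ at $u$ and $-u$. We find that $|e|$ has density $\phi(u+\tau)+\phi(u-\tau)=h+k$ on $(0,x)$ and density $2\phi(u+\tau)=h$ on $(x,\infty)$. Its remaining mass sits at $x$. This mass is $\int_x^\infty k$, because $h+k$ is the density of $|Z+\tau|$ and so integrates to one. Hence

$$\mathbb Ee^2=\int_0^\infty u^2h(u)\,du+\int_0^xu^2k(u)\,du+x^2\int_x^\infty k(u)\,du,$$

which is (3). ■

*Proof of Theorem III.2:* Use the same $\tau$ for both instances, and let bars denote the quantities for $\bar G$. We have $m_0=\bar m_0=\epsilon$. If $m_t\le\bar m_t$, then $\sigma_t\le\bar\sigma_t$, and (2) and (3) give

$$\begin{aligned}
m_{t+1}&=c\,\sigma_t^2+\epsilon\int_0^\infty\mathbb E\min(Y^2,\sigma_t^2u^2)\,k(u)\,du\\
&\le c\,\bar\sigma_t^2+\epsilon\int_0^\infty\min(1,\bar\sigma_t^2u^2)\,k(u)\,du=\bar m_{t+1}.
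\end{aligned}\tag{4}$$

Indeed, the expectation in the first line is at most $\mathbb EY^2=1$ and at most $\bar\sigma_t^2u^2$. Thus $m_t\le\bar m_t$ for all $t$. Both instances have $\mathbb E\|x_o\|_2^2=\epsilon N$, so (1) gives $t_{\Theta,\tau}(\alpha)\le t_{\bar\Theta,\tau}(\alpha)$ for all $\alpha>0$. ■

### C. Equality and sparsity level

*Proof of Proposition III.3:* Since $\mathbb EY^2=1$ and $Y^2$ is not constant, $\mathbb E\min(Y^2,1)<1$. Also $\bar\sigma_t>0$ for all $t$, because $\bar m_0>0$ and $c>0$. By continuity,

$$\mathbb E\min(Y^2,\sigma_t^2u^2)\le\mathbb E\min(Y^2,\bar\sigma_t^2u^2)<\min(1,\bar\sigma_t^2u^2)$$

for $u$ near $1/\bar\sigma_t$. For $\tau>0$ the weight $k$ is strictly positive, so (4) is strict. ■

*Proof of Proposition III.4:* Here $m_0=1$, and (3) gives

$$m_{t+1}=c\,\sigma_t^2+\int_0^\infty\mathbb E\min(Y^2,\epsilon\,\sigma_t^2u^2)\,k(u)\,du .$$

The right side is non-decreasing in both $\epsilon$ and $\sigma_t$. By induction, each $m_t$ is non-decreasing in $\epsilon$ for fixed $\tau$. ■

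### D. A note on Gaussian matrices

Equation (1) is taken as given in [1]. For completeness, we record how it follows from the published theorem. Put $v^t=x^t+A^*z^t$.

**Theorem IV.2** ([10, Theorems 1 and 2]). *In the model of Section I, let $A_{ij}\sim N(0,1/n)$, $0<\mathbb EX^2<\infty$ and $\hat\sigma^t=\sigma_t$. Let $\psi:\mathbb R^2\to\mathbb R$ satisfy $|\psi(a)-\psi(b)|\le L(1+\|a\|+\|b\|)\|a-b\|$ for some $L$. Then for each $t$, almost surely,*

$$\frac1N\sum_{i=1}^N\psi(v_i^t,x_{o,i})\to\mathbb E\,\psi(X+\sigma_tZ,X),\qquad \frac{\|z^t\|_2^2}{n}\to\sigma_t^2 .$$

Taking $\psi(v,x)=(\eta(v;\tau\sigma_t)-x)^2$ gives $\|x^{t+1}-x_o\|_2^2/N\to m_{t+1}$.

*Estimated thresholds.* The same limit holds in probability if $\hat\sigma^t=\|z^t\|_2/\sqrt n$, or if $\hat\sigma^t-\|v^t-x_o\|_2/\sqrt N\to0$ in probability. Run this version and that of Theorem IV.2 on the same data, and recall that the operator norm $\|A\|$ has bounded moments of every order. Suppose their $x^t$ and $z^t$ differ in norm by $o_P(\sqrt N)$, as they do at $t=0$. Then so do their $v^t$, and $\hat\sigma^t\to\sigma_t$. Since $\eta$ is Lipschitz in both arguments, their $x^{t+1}$ differ by $o_P(\sqrt N)$. The entries of the two vectors $v^t$ have the same atomless limiting law, so the two values of $|I^{t+1}|/n$ have the same limit. Hence their $z^{t+1}$ also differ by $o_P(\sqrt N)$, and induction applies.

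*Expectations.* The bounds $|\eta(v;\theta)|\le|v|$ and $|I^t|\le N$ give, by induction,

$$\frac{\|x^t-x_o\|_2^2}{N}\le C_t(1+\|A\|)^{4t}\cdot\frac{\|x_o\|_2^2+\|w\|_2^2}{N},$$

with $C_t$ independent of $N$. The two factors on the right are independent and each is uniformly integrable, so their product is uniformly integrable. Convergence in probability therefore implies (1).

## V. Conclusion

Apart from a term that does not depend on the signal, the soft thresholding risk is a positive mixture of the functions $\min(x^2,\sigma^2u^2)$. At fixed sparsity and energy, constant amplitude maximizes the mean of all these functions simultaneously, and each of them is non-decreasing in the noise level. This gives the theorem of Maleki and Baraniuk through a single inequality, and the same formula gives the equality case and the effect of sparsity.
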